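# Stochastic ADMM with Optimal Query Complexity for Nonconvex Composition Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonconvex composition problems with $n_1$ outer and $n_2$ inner components are usually analyzed under five regularity constants. One of them, the composite smoothness $L_f$, can be far smaller than the chain-rule bound $L_{\rm out}+L_{\rm in}$ built from the other four. Existing variance reduced methods nevertheless pay for the chain-rule bound. We give a stochastic ADMM for such problems with multiple nonsmooth penalties. It has convergence rate $O(1/T)$. From an initial gap $D$, it finds an $\epsilon$-stationary point with

$$O\Big(n_1+n_2+\frac D\epsilon\Big[\sqrt{n_1}\min\{L_f,L_{\rm out}\}+\sqrt{n_2}\min\{L_f,L_{\rm in}\}+L_3\Big]\Big)$$

expected queries, where $L_3$ is explicit and tends to zero with $\epsilon$. This is never worse than the best earlier bounds, and it can be better by a factor of $\sqrt{n_1+n_2}$. A proximal gradient variant attains the bound with a universal constant for every constraint matrix. In the finite-sum regime we prove a matching lower bound for all randomized algorithms, in all parameters simultaneously.

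**KEYWORDS:** ADMM, composition optimization, query complexity, lower bounds

## 1 INTRODUCTION

Risk-averse learning and policy evaluation lead to objectives in which one sample average sits inside another [12]. With structured penalties, they take the form

$$\min_{x,y}\ f(x)+\psi(y)\quad\text{s.t.}\quad Ax+By=c,\tag{1}$$

where

$$f=F\circ G,\qquad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\qquad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j.$$

Here $\psi(y)=\sum_l\psi_l(y_l)$ is a sum of real-valued convex penalties. We write $n=n_1+n_2$.

The paper [1] proves an $O(1/T)$ rate for two stochastic ADMMs on (1). It reports $O(n_1^{2/3}\epsilon^{-1})$ and $O(n_2^{2/3}\epsilon^{-1})$ queries. It assumes that $\nabla F_i$ and $\nabla G_j$ have bounds $\Delta_F,\Delta_G$ and Lipschitz constants $L_F,L_G$. It also assumes that each map

$$\phi_{ij}(x)=\nabla G_j(x)^T\nabla F_i(G(x))$$

is $L_f$-Lipschitz. By the chain rule, we may and do take

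$$L_f\le\bar L:=L_{\rm out}+L_{\rm in},\qquad L_{\rm out}=\Delta_G^2L_F,\qquad L_{\rm in}=\Delta_FL_G.$$

Later work lowered the query count to order $n+\sqrt n\,\epsilon^{-1}$ [5, 13, 15]. The sharpest dependence on the constants that we know is $\sqrt n\,\bar LD/\epsilon$ [5]. This bound has **two weaknesses**.

1. It ignores cancellation between the two levels. For example, a portfolio variance is obtained from $G_j(x)=(x,\langle r_j,x\rangle)$ and $F_i(x,s)=(\langle r_i,x\rangle-s)^2$. Then $L_f\le2\max_{i,j}\|r_i-r_j\|^2$ depends only on the spread of the returns, while $L_{\rm out}=2(1+\max_i\|r_i\|^2)^2$.
2. It charges both sample sizes for the curvature of both levels.

We remove both weaknesses as far as is possible. Define $M=\Delta_GL_FL_G$ and

$$L_1=\min\{L_f,L_{\rm out}\},\qquad L_2=\min\{L_f,L_{\rm in}\},$$

$$L_3=\min\big\{n_2L_f,\ \sqrt{n_2}\,L_{\rm out},\ n_2^{3/4}M^{1/2}\epsilon^{1/4}\big\},$$

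$$L_\star=\sqrt{n_1}\,L_1+\sqrt{n_2}\,L_2+L_3.\tag{2}$$

We show that the query complexity of (1) is $\Theta(n+L_\star D/\epsilon)$ in the regime specified in Theorem 2.

**Table 1.** Coefficient of $D/\epsilon$ in the query complexity. Factors due to the constraint matrices are omitted. The first entry is computed from the batch sizes and snapshots in [1, Theorem 1 and Remark 1].

| Method | Coefficient |
|---|---|
| com-SVRG-ADMM [1] | $n_1^{2/3}\bar L^2/L_f+n_2n_1^{-1/3}L_f$ |
| Full gradients | $nL_f$ |
| SARAH-Compositional [5] | $\sqrt n\,\bar L$ |
| **Upper bound (Theorem 1)** | $L_\star$ |
| **Lower bound (Theorem 2)** | $L_\star$ |

### 1.1 Challenges and Contributions

There are two main **challenges**.

- The constant $L_f$ describes $F_i$ only at exact inner values $G(x)$. A stochastic method evaluates $F_i$ at estimates of $G(x)$, where the cancellation may fail.
- A lower bound must force accurate estimation of $G(x)$ while keeping every $\phi_{ij}$ slowly varying.

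Our **contributions** are as follows.

1. We construct a gradient estimator that permits steps of order $1/L_f$ at an average cost of $O(L_\star/L_f)$ queries. The resulting methods improve on all earlier entries of Table 1.
2. We prove that (2) is optimal, including all three branches of $L_3$. The main new instance hides the descent direction with a term that vanishes at every exact inner value.

## 2 RELATED WORKS

Stochastic composition methods were developed in [12], and SVRG variants in [7, 8]. The assumption on $\phi_{ij}$ appears in [8]. The SARAH/SPIDER recursion [4, 9] was brought to compositions in [5, 15], to ADMM in [6], and to compositional ADMM in [13]. Our ADMM analysis follows the augmented Lagrangian argument of [1, 6, 13].

Taylor control variates come from higher-order finite-sum methods [11, 17, 18]. Their recursive form produces the exponent $3/4$ there, and [14] proves this exponent optimal for second-order oracles. Zhang and Xiao [16] use a Taylor correction for inner maps under a convex nonsmooth outer function. We combine these devices so that the chain-rule constants enter only through (2).

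Our lower bounds use the random embeddings of [3] and a cutoff similar to that of [2]. Peng, Tang and Jia [10] proved the $\sqrt n$ lower bound for ordinary, individually smooth finite sums by spreading each hidden direction over all components. We use their idea. The first two terms of Theorem 2 are essentially their bound, which we prove with the additional requirement of bounded gradients. To our knowledge, the upper bound (2) and the lower bound $L_3$ are new.

## 3 PRELIMINARIES

A *query* evaluates one of $G_j$, $\nabla G_j$ or $\nabla F_i$ at one point. We use the stationarity measure of [1].

**Definition 1.** A random triple $(x,y,\lambda)$ is *$\epsilon$-stationary* if $\mathbb E\,\mathcal R(x,y,\lambda)\le\epsilon$, where

$$\mathcal R=\|\nabla f(x)-A^T\lambda\|^2+\operatorname{dist}(B^T\lambda,\partial\psi(y))^2+\|Ax+By-c\|^2.$$

**Assumption 1.** For all $i,j$, the maps $\nabla F_i$, $\nabla G_j$ and $\phi_{ij}$ are Lipschitz with constants $L_F$, $L_G$ and $L_f$.

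**Assumption 2.** For all $i,j$, we have $\|\nabla F_i\|\le\Delta_F$ and $\|\nabla G_j\|\le\Delta_G$ everywhere.

**Assumption 3.** A feasible point $(x_0,y_0)$ is given with $f(x_0)+\psi(y_0)-\Psi^*\le D$, where $\Psi^*$ is the infimum of (1).

**Assumption 4.** $A$ has full row rank.

The assumptions of [1] imply these for any feasible start and a suitable $D$. Only the ADMM needs Assumption 4. Averaging the $\phi_{ij}$ shows that $\nabla f$ is $L_f$-Lipschitz.

### 3.1 Notations

All regularity constants are positive, and matrix norms are spectral norms. The smallest eigenvalue of $AA^T$ is $\sigma_A$. We put $d_t=x_{t+1}-x_t$. For a random sequence $z$, let

$$\|z\|_T=\Big(\sum_t\mathbb E\|z_t\|^2\Big)^{1/2}.$$

The sum runs over $0\le t\le T$ for states and over $0\le t<T$ for increments. From now on, $O(\cdot)$ and $C$ involve only universal constants.

## 4 COMPOSITIONAL METHODS WITH TAYLOR VARIANCE REDUCTION

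### 4.1 The Gradient Estimator

We call one SARAH/SPIDER recursion a *tracker*. It has a batch size $b$ and a finite family of vectors $Z_t^\omega$, whose average $\bar Z_t$ over $\omega$ costs $O(N)$ queries. It starts from $z_0=\bar Z_0$ and sets

$$z_{t+1}=\begin{cases}\bar Z_{t+1},&\text{if }\lceil N/b\rceil\text{ divides }t+1\text{ or a reset is ordered},\\ z_t+\frac1b\sum_{\omega\in\mathcal B_t}(Z_{t+1}^\omega-Z_t^\omega),&\text{otherwise.}\end{cases}$$

The batch $\mathcal B_t$ consists of $b$ fresh independent uniform indices. Apart from ordered resets, $T$ steps cost $O(N+bT)$ queries.

We also maintain an *anchor* $\tilde x_t$ and its exact Jacobian $\nabla G(\tilde x_t)$. Let $R_0=(n_2\epsilon)^{1/4}M^{-1/2}$. Set $R=R_0$ if $MR_0<L_{\rm out}$, and $R=\infty$ otherwise. Start with $\tilde x_0=x_0$. If $\|x_{t+1}-\tilde x_t\|>R$, move the anchor to $x_{t+1}$ and reset every tracker whose family involves it. Otherwise keep the anchor. Define

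$$\Gamma=\min\{L_GR,2\Delta_G\},\qquad L_R=\Delta_GL_F\Gamma=\min\{MR,2L_{\rm out}\}.$$

The parameters select one of three modes.

- **Mode I:** $L_{\rm out}<L_f/2$.
- **Mode II:** $L_{\rm out}\ge L_f/2$, $n_1\le n_2$ and $L_{\rm in}+L_R\le L_f$.
- **Mode III:** all remaining cases.

The trackers of the selected mode are updated in the order of Table 2. Their output is the gradient estimate $g_t$, where $g_t=g_t'+g_t''$ in Mode II.

**Table 2.** The trackers. The index $\omega$ is $i$, $j$ or $(i,j)$.

| Mode | Output | $Z_t^\omega$ | $N$ | $b$ |
|---|---|---|---|---|
| all | $u_t$ | $G_j(x_t)-(\nabla G_j(\tilde x_t)-\nabla G(\tilde x_t))(x_t-\tilde x_t)$ | $n_2$ | $\min\{n_2,\lceil4\sqrt{n_2}L_R/L_1\rceil\}$ |
| I | $w_t$ | $\nabla F_i(u_t)$ | $n_1$ | $\lceil6\sqrt{n_1}L_{\rm out}/L_f\rceil$ |
| I | $g_t$ | $\nabla G_j(x_t)^Tw_t$ | $n_2$ | $\lceil4\sqrt{n_2}\rceil$ |
| II | $g_t'$ | $\nabla G(\tilde x_t)^T\nabla F_i(u_t)$ | $n_1$ | $\lceil8\sqrt{n_1}\rceil$ |
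| II | $g_t''$ | $(\nabla G_j(x_t)-\nabla G_j(\tilde x_t))^T\nabla F_i(u_t)$ | $n$ | $\lceil4\sqrt n(L_{\rm in}+L_R)/L_f\rceil$ |
| III | $g_t$ | $\nabla G_j(x_t)^T\nabla F_i(u_t)$ | $n$ | $\lceil2\sqrt n\rceil$ |

An average over pairs $(i,j)$ factors into two averages, so it costs $O(n)$ queries.

### 4.2 The Two Algorithms

The augmented Lagrangian of (1) is

$$\mathcal L_\rho(x,y,\lambda)=f(x)+\psi(y)-\langle\lambda,Ax+By-c\rangle+\tfrac\rho2\|Ax+By-c\|^2.$$

**Algorithm 1 (com-TVR-ADMM).** Choose a symmetric $P$ with $3L_fI\preceq P\preceq3\kappa L_fI$, for instance $P=3L_fI$ and $\kappa=1$. Set $\rho=300\kappa^2L_f/\sigma_A$. Choose $\beta>0$ with $H=\beta I-\rho B^TB\succeq0$. Initialize the trackers and put $\lambda_0=(AA^T)^{-1}Ag_0$. For $t=0,\dots,T-1$:

1. $y_{t+1}=\arg\min_y\ \mathcal L_\rho(x_t,y,\lambda_t)+\frac12\|y-y_t\|_H^2$.
2. $x_{t+1}=\arg\min_x\ \langle g_t,x\rangle+\frac12\|x-x_t\|_P^2-\langle\lambda_t,Ax\rangle+\frac\rho2\|Ax+By_{t+1}-c\|^2$.
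3. $\lambda_{t+1}=\lambda_t-\rho(Ax_{t+1}+By_{t+1}-c)$.
4. Update the anchor and the trackers.

Step 1 is one proximal step for each $\psi_l$. Step 2 is a linear system with a fixed matrix.

**Algorithm 2 (com-TVR-PG).** Replace steps 1–3 by the convex problem

$$(x_{t+1},y_{t+1})=\arg\min_{Ax+By=c}\ \langle g_t,x\rangle+\psi(y)+\tfrac{3L_f}2\big(\|x-x_t\|^2+\|y-y_t\|^2\big),$$

and let $\lambda_{t+1}$ be a multiplier for it. A multiplier exists because $\psi$ is real-valued and the constraint is affine and feasible. This step needs more computation than an ADMM step, but it makes no queries.

Both algorithms return $(x_t,y_t,\lambda_t)$ for a uniformly random $t\in\{1,\dots,T\}$.

## 5 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 5.1 Convergence and Query Complexity

**Lemma 1.** *Suppose that the vectors $Z_{t+1}^\omega$ and the reset decision are determined before $\mathcal B_t$ is drawn. Suppose also that, at steps without an ordered reset, the variance of $Z_{t+1}^\omega-Z_t^\omega$ over $\omega$ is at most $V_t^2$. Then*

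$$\|z-\bar Z\|_T\le\frac{\sqrt N}{b}\|V\|_T.$$

*If $b\ge N$, then $z=\bar Z$.*

**Lemma 2.** *Under Assumptions 1 and 2, the error $e_t=g_t-\nabla f(x_t)$ satisfies $\|e\|_T\le L_f\|d\|_T$ in every mode.*

For Algorithm 2, let $\chi=17$. For Algorithm 1, let

$$\chi=25\kappa^2+\frac{121\kappa^2}{\sigma_A\rho^2}+\frac{2\rho^2\|B^TA\|^2}{L_f^2}+\frac{4\beta}{L_f}.$$

This factor plays the role of the matrix-dependent constant in [1]. It does not involve $n_1,n_2,\epsilon,L_F,L_G,\Delta_F$ or $\Delta_G$.

**Lemma 3.** *Let Assumptions 1–3 hold, and also Assumption 4 in the case of Algorithm 1. Then*

$$\|d\|_T^2\le D/L_f,\qquad\sum_{t=1}^T\mathbb E\,\mathcal R(x_t,y_t,\lambda_t)\le\chi L_fD.$$

**Theorem 1.** *Under the assumptions of Lemma 3, the output of either algorithm satisfies $\mathbb E\,\mathcal R\le\chi L_fD/T$. If $0<\epsilon\le L_fD$ and $T=\lceil\chi L_fD/\epsilon\rceil$, the output is $\epsilon$-stationary, and the expected number of queries is*

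$$O\big(n+\chi L_\star D/\epsilon\big).$$

**Remark 1.** We always have $L_\star=O(\min\{\sqrt n\,\bar L,\ nL_f\})$. Once $\epsilon\le L_f^4/(n_2M^2)$, we also have $L_\star=O(\sqrt n\,L_f)$. The composition then costs no more than an ordinary sum of $n$ functions with $L_f$-Lipschitz gradients.

For a concrete comparison, let $n_1=n_2$, and let $\Delta_F,\Delta_G,L_f,D$ be of constant order.

- If $L_F=L_G=\sqrt n$ and $\epsilon\le n^{-3}$, then $L_\star=O(\sqrt n)$.
- If $L_F=\sqrt n$, $L_G=1$ and $\epsilon=1/n$, then $L_\star=O(n^{3/4})$.

In both cases every earlier entry of Table 1 is at least of order $n$.

### 5.2 A Matching Lower Bound

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Let $n_1,n_2\ge1$, and let the constants satisfy $L_f\le\bar L$ and*

$$\epsilon\le c_0L_fD,\qquad\max\{n\epsilon,\ L_fD\}\le c_0\Delta_F^2\Delta_G^2.\tag{3}$$

*Suppose a randomized algorithm returns an $\epsilon$-stationary point on every instance, of any dimension, that satisfies Assumptions 1–4 with these constants. Then on some such instance its expected number of queries is at least*

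$$c_0\big(n+L_\star D/\epsilon\big).$$

*This holds even if $\psi=0$, $A=-B=L_fI$, $c=0$, and each query returns both the value and the derivative of a component.*

**Remark 2.** In (3), the bound on $n\epsilon$ is the usual finite-sum regime, in which subsampling cannot replace a full pass. The bound on $L_fD$ says that the gradient bound $\Delta_F\Delta_G$ exceeds the bound $\sqrt{2L_fD}$ that smoothness already gives at the start of an unconstrained problem. We do not claim optimality outside (3).

**Remark 3.** Under (3), Algorithm 2 is optimal up to a universal constant. Algorithm 1 is optimal up to $\chi$, which can be taken to be a universal constant for the constraint in Theorem 2. When $L_F$ and $L_G$ are large enough, $L_\star=\Theta((\sqrt{n_1}+n_2)L_f)$. So a guarantee in terms of $L_f$ alone allows no saving on the inner sum. In particular, the $O(n_1^{2/3}\epsilon^{-1})$ and $O(n_2^{2/3}\epsilon^{-1})$ counts of [1] cannot hold uniformly in the other sample size.

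## 6 CONCLUSIONS

We have determined the query complexity of problem (1) in the regime (3), jointly in both sample sizes, the accuracy and all five regularity constants. At high accuracy, each sample size is charged only for the smaller of its own curvature and $L_f$. The extra cost of estimating the inner value is $L_3D/\epsilon$, and no algorithm can avoid it.

## REFERENCES

[1] *Fast Stochastic ADMMs for Large-Scale Nonconvex Composition Data Mining.* Manuscript, 2019.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[4] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

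[5] W. Hu, C. J. Li, X. Lian, J. Liu, H. Yuan. Efficient smooth non-convex stochastic compositional optimization via stochastic recursive gradient descent. NeurIPS, 2019. See also arXiv:1912.13515.

[6] F. Huang, S. Chen, H. Huang. Faster stochastic alternating direction method of multipliers for nonconvex optimization. ICML, 2019.

[7] Z. Huo, B. Gu, J. Liu, H. Huang. Accelerated method for stochastic composition optimization with nonsmooth regularization. AAAI, 2018.

[8] X. Lian, M. Wang, J. Liu. Finite-sum composition optimization via variance reduced gradient descent. arXiv:1610.04674.

[9] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[10] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

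[11] Z. Shen, P. Zhou, C. Fang, A. Ribeiro. A stochastic trust region method for non-convex minimization. arXiv:1903.01540.

[12] M. Wang, E. X. Fang, H. Liu. Stochastic compositional gradient descent. *Math. Program.* 161, 2017.

[13] Z. Wang. Nonconvex stochastic nested optimization via stochastic ADMM. arXiv:1911.05167.

[14] W. Wu et al. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202.

[15] J. Zhang, L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. arXiv:1908.11468.

[16] J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.

[17] D. Zhou, Q. Gu. Dimension-free complexity bounds for high-order nonconvex finite-sum optimization. ICML, 2022.

[18] D. Zhou, P. Xu, Q. Gu. Stochastic variance-reduced cubic regularization methods. *JMLR* 20, 2019.

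## A SUPPLEMENTARY MATERIALS

### A.1 Analysis of the Upper Bound

Each run has finitely many random outcomes, so all expectations below are finite.

**Proof of Lemma 1.** At a sampling step, the error $z_t-\bar Z_t$ receives a conditionally centered increment of second moment at most $V_t^2/b$. At every other step it becomes zero. Hence

$$\mathbb E\|z_{t+1}-\bar Z_{t+1}\|^2\le\mathbb E\|z_t-\bar Z_t\|^2+\mathbb EV_t^2/b.$$

Unroll this inequality back to the last multiple of $\lceil N/b\rceil$ and sum over $t$. Each $\mathbb EV_t^2$ occurs at most $\lceil N/b\rceil-1\le N/b$ times. If $b\ge N$, every step is exact. ∎

**Proof of Lemma 2.** *The inner value.* Suppose the anchor $\tilde x$ does not move at step $t$. Then the segment $[x_t,x_{t+1}]$ lies within distance $R$ of $\tilde x$. The increment in the first row of Table 2 equals

$$\nabla G(\tilde x)d_t+\int_0^1\big(\nabla G_j(x_t+sd_t)-\nabla G_j(\tilde x)\big)d_t\,ds.$$

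The first term does not depend on $j$, and the second has norm at most $\Gamma\|d_t\|$. The family has average $G(x_t)$. Put $\delta_t=\Delta_GL_F\|u_t-G(x_t)\|$. Lemma 1 gives

$$\|\delta\|_T\le\tfrac14L_1\|d\|_T.\tag{4}$$

Since $L_1\le\Delta_G^2L_F$, it follows that $\|u-G(x)\|_T\le\frac14\Delta_G\|d\|_T$. Thus the increments $\Delta u_t=u_{t+1}-u_t$ satisfy

$$\|\Delta u\|_T\le\tfrac32\Delta_G\|d\|_T.\tag{5}$$

Next, $\nabla G_j(x_t)^T\nabla F_i(u_t)$ is within $\delta_t$ of $\phi_{ij}(x_t)$. Its average over $(i,j)$ is therefore within $\delta_t$ of $\nabla f(x_t)$. Its increment has norm at most

$$V_t^0=L_f\|d_t\|+\delta_t+\delta_{t+1},\qquad\|V^0\|_T\le\tfrac32L_f\|d\|_T.\tag{6}$$

*Mode I.* Apply Lemma 1 to $w$ with $V_t=L_F\|\Delta u_t\|$. By (5),

$$\Delta_G\|w-\nabla F(u)\|_T\le\tfrac14L_f\|d\|_T.$$

Put $\delta_t'=\Delta_G\|w_t-\nabla F(G(x_t))\|$. Together with (4), this gives $\|\delta'\|_T\le\frac12L_f\|d\|_T$.

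The vector $\nabla G_j(x_t)^Tw_t$ is within $\delta_t'$ of $\frac1{n_1}\sum_i\phi_{ij}(x_t)$. So Lemma 1 applies to $g$ with $V_t=L_f\|d_t\|+\delta_t'+\delta_{t+1}'$, and $\|V\|_T\le2L_f\|d\|_T$. Hence

$$\|e\|_T\le\tfrac14\|V\|_T+\|\delta'\|_T\le L_f\|d\|_T.$$

*Mode II.* When the anchor does not move, the increment of the family of $g''$ is

$$(\nabla G_j(x_{t+1})-\nabla G_j(x_t))^T\nabla F_i(u_{t+1})+(\nabla G_j(x_t)-\nabla G_j(\tilde x))^T(\nabla F_i(u_{t+1})-\nabla F_i(u_t)).$$

Its norm is at most $V_t''=L_{\rm in}\|d_t\|+\Gamma L_F\|\Delta u_t\|$. By (5),

$$\|V''\|_T\le\tfrac32(L_{\rm in}+L_R)\|d\|_T.$$

The family of $g'$ is the average over $j$ of $\nabla G_j(x_t)^T\nabla F_i(u_t)$ minus the family of $g''$. Its increments are thus bounded by $V_t'=V_t^0+V_t''$. Since $L_{\rm in}+L_R\le L_f$, we have $\|V'\|_T\le3L_f\|d\|_T$.

By Lemma 1, each of the two trackers has error at most $\frac38L_f\|d\|_T$. Their averages add up to $\nabla G(x_t)^T\nabla F(u_t)$. Adding (4) proves the claim.

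*Mode III.* Lemma 1, (4) and (6) give $\|e\|_T\le\frac12\|V^0\|_T+\|\delta\|_T\le L_f\|d\|_T$. ∎

**Proof of Lemma 3.** Write $L=L_f$, $\Delta y_t=y_{t+1}-y_t$, $S=\|d\|_T^2$ and $Y=\|\Delta y\|_T^2$. Put $m_0=0$ and $m_t=A^T\lambda_t-\nabla f(x_t)$ for $t\ge1$. Smoothness and Young's inequality give

$$f(x_{t+1})-f(x_t)\le\langle g_t,d_t\rangle+L\|d_t\|^2+\tfrac1{2L}\|e_t\|^2.\tag{7}$$

*Algorithm 1.* Steps 2 and 3 give $A^T\lambda_{t+1}=g_t+Pd_t$. Thus $\|m_{t+1}\|\le\|e_t\|+(1+3\kappa)L\|d_t\|$. Since $g_0=\nabla f(x_0)$, we also have

$$\lambda_t=(AA^T)^{-1}A(\nabla f(x_t)+m_t)\qquad\text{for all }t\ge0.$$

With $\Delta\lambda_t=\lambda_{t+1}-\lambda_t$, Lemma 2 now yields

$$\|m\|_T^2\le25\kappa^2L^2S,\qquad\|\Delta\lambda\|_T^2\le121\kappa^2L^2S/\sigma_A.\tag{8}$$

We follow $\mathcal L_\rho$ through one iteration.

- Step 1 minimizes a $\beta$-strongly convex function, so it lowers $\mathcal L_\rho$ by at least $\frac\beta2\|\Delta y_t\|^2$.
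- The last two terms in step 2 form a convex function with gradient $-g_t-Pd_t$ at $x_{t+1}$. They therefore change by at most $-\langle g_t,d_t\rangle-3L\|d_t\|^2$.
- Step 3 raises $\mathcal L_\rho$ by $\|\Delta\lambda_t\|^2/\rho$.

Let $\mathcal L_t=\mathcal L_\rho(x_t,y_t,\lambda_t)$. Summing these changes and using (7), (8) and Lemma 2,

$$\mathbb E\mathcal L_T\le\mathcal L_0-\tfrac\beta2Y-\big(\tfrac32-\tfrac{121}{300}\big)LS.$$

To bound $\mathcal L_T$ from below, let $v=A^T(AA^T)^{-1}(Ax_T+By_T-c)$. The point $(x_T-v,y_T)$ is feasible, and $\|Av\|^2\ge\sigma_A\|v\|^2$. By smoothness,

$$\mathcal L_T\ge\Psi^*-\langle m_T,v\rangle+\frac{\rho\sigma_A-L}2\|v\|^2\ge\Psi^*-\frac{\|m_T\|^2}{598\kappa^2L}.$$

We have $\mathcal L_0\le\Psi^*+D$ and $\frac{121}{300}+\frac{25}{598}<\frac12$. Therefore

$$LS+\tfrac\beta2Y\le D.\tag{9}$$

The optimality condition of step 1 reads

$$B^T\lambda_{t+1}+\rho B^TAd_t-H\Delta y_t\in\partial\psi(y_{t+1}).$$

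Also $\|H\|\le\beta$, and the constraint residual at time $t+1$ is $-\Delta\lambda_t/\rho$. By (8) and (9),

$$\sum_{t=1}^T\mathbb E\,\mathcal R\le\|m\|_T^2+2\rho^2\|B^TA\|^2S+2\beta^2Y+\rho^{-2}\|\Delta\lambda\|_T^2\le\chi LD.$$

*Algorithm 2.* All iterates are feasible. Strong convexity of the subproblem gives

$$\langle g_t,d_t\rangle+\psi(y_{t+1})-\psi(y_t)\le-3L(\|d_t\|^2+\|\Delta y_t\|^2).$$

With (7) and Lemma 2, this gives $\frac32LS+3LY\le D$. The optimality conditions are

$$A^T\lambda_{t+1}=g_t+3Ld_t,\qquad B^T\lambda_{t+1}-3L\Delta y_t\in\partial\psi(y_{t+1}).$$

Hence $\sum_t\mathbb E\,\mathcal R\le25L^2S+9L^2Y\le17LD$. ∎

**Proof of Theorem 1.** The rate follows from Lemma 3. For the query count we use $T\le2\chi L_fD/\epsilon$ and

$$L_f\le L_1+L_2,\qquad\min\{n_2L_f,\sqrt{n_2}L_R\}\le2L_3.\tag{10}$$

The first inequality follows from $L_f\le\bar L$, and the second from the choice of $R$.

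We claim that every batch size in use satisfies $bL_f=O(L_\star)$. By the first inequality in (10), rounding up does not affect this claim.

- In Mode I, $L_1=L_{\rm out}$, $L_2\ge L_f/2$ and $L_R\le2L_1$. The batches for $u$ and $g$ are $O(\sqrt{n_2})$, and the batch for $w$ is $O(1+\sqrt{n_1}L_1/L_f)$.
- In Modes II and III, $L_1\ge L_f/2$. So (10) proves the claim for $u$.
- In Mode II, we also have $L_{\rm in}=L_2$ and $L_R\le L_f$. Hence $\sqrt{n_2}L_R\le2L_3$. Since $n\le2n_2$, the claim holds for $g'$ and $g''$.
- In Mode III with $n_1>n_2$, we have $\sqrt nL_f=O(\sqrt{n_1}L_1)$. With $n_1\le n_2$, we have $L_f<L_{\rm in}+L_R$. Then $L_f\le L_2+\min\{L_f,L_R\}$, and $\sqrt{n_2}L_f\le\sqrt{n_2}L_2+2L_3$.

Apart from anchor moves, the cost is therefore $O(n+TL_\star/L_f)$.

The anchor moves only if $R=R_0$. In that case $L_3=\min\{n_2L_f,n_2^{3/4}M^{1/2}\epsilon^{1/4}\}$. A move costs $O(n_2)$ queries, because it requires outer queries only in Mode II, where $n_1\le n_2$. There are at most $\min\{T,\sum_t\|d_t\|/R_0\}$ moves. By Lemma 3,

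$$\mathbb E\sum_t\|d_t\|\le\sqrt{TD/L_f}\le D\sqrt{2\chi/\epsilon}.$$

The expected cost of the moves is thus $O(\chi L_3D/\epsilon)$. ∎

### A.2 Analysis of the Lower Bound

Auxiliary symbols in this subsection are independent of those in Section 4.

#### A.2.1 Normalization

Put $\Lambda=\Delta_F\Delta_G$, $\mu=L_G/\Delta_G$ and $\gamma=5\sqrt\epsilon$. Rescale the intermediate space by $\Delta_G$. This leaves $f$ and every $\phi_{ij}$ unchanged, and turns $(\Delta_F,\Delta_G,L_F,L_G)$ into $(\Lambda,1,L_{\rm out},\mu)$. Note that $L_{\rm in}=\Lambda\mu$ and $M=\mu L_{\rm out}$.

It suffices to build instances whose constants are at most a universal factor $C_0\ge1$ times the prescribed ones. Indeed, we can first divide $\Delta_F,\Delta_G,L_F,L_G,D$ by $C_0$ and $L_f$ by $C_0^3$. This preserves $L_f\le\bar L$ and changes $L_\star D$ by a universal factor. For small $c_0$, condition (3) still gives

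$$\gamma^2\le L_fD\le\Lambda^2,\qquad n\gamma^2\le\Lambda^2.\tag{11}$$

We take $x_0=y_0=0$. With the constraint of Theorem 2,

$$\mathcal R\ge\|\nabla f(x)-L_f\lambda\|^2+\|L_f\lambda\|^2\ge\tfrac12\|\nabla f(x)\|^2.\tag{12}$$

#### A.2.2 Reduction to a coordinate game

A *base instance* consists of disjoint finite label sets $\mathcal I,\mathcal O$ and smooth maps

$$H_j:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal O},\qquad\Phi_i:\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal O}\to\mathbb R.$$

Its inner maps are $z\mapsto(z,H_j(z))$, and its outer functions are the $\Phi_i$. Write $H$ for the average of the $H_j$ and $f_0$ for the objective. The instance is *admissible* if it meets the normalized constants up to universal factors and

$$\inf_z\langle\nabla f_0(z),z\rangle>-\infty.\tag{13}$$

In all our instances, each partial derivative of $f_0$ is bounded and nonpositive, and it vanishes when its own coordinate exceeds a fixed threshold. This implies (13).

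In the game, all labels start *closed*. An outer query $(i,z,w)$ *opens* the labels in the support of $\nabla\Phi_i(z,w)$. An inner query $(j,z)$ opens the labels of nonzero entries of $H_j(z)$ and of nonzero rows and columns of $\nabla H_j(z)$.

Given $\tau>0$, call a point *cautious* if its currently closed coordinates have absolute value at most $\tau$. The instance is *$q$-hard* if, for some $\tau$, the following holds: after any sequence of at most $q$ cautious queries, every cautious $z$ has $\|\nabla f_0(z)\|\ge\gamma$.

**Lemma 4.** *If an admissible $q$-hard base instance exists, then every algorithm as in Theorem 2 makes at least $q/4$ expected queries on some instance.*

**Proof.** Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

*The embedding.* Give each label $\ell$ its own block $\mathbb R^{d_0}$ and an independent uniform unit vector $v_\ell$ in that block. Define

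$$VX=(\langle v_\ell,X_\ell\rangle)_{\ell\in\mathcal I},\qquad UW=(\langle v_\ell,W_\ell\rangle)_{\ell\in\mathcal O}.$$

Both maps have orthonormal rows.

Let $\pi_r(X)=\sigma(3-\|X\|/r)X$. This map is the identity for $\|X\|\le2r$, and its values have norm at most $3r$. Its first and second derivatives are bounded by $C$ and $C/r$. Choose $r'\ge\max\{r,\sup_{\|z\|\le3r}\|H(z)\|\}$, and define

$$G_j(X)=\big(X,\ U^TH_j(V\pi_r(X))\big),$$

$$F_i(X,W)=\Phi_i\big(V\pi_r(X),U\pi_{r'}(W)\big)+\xi(X),\qquad\xi(X)=C_1\Lambda\int_0^{\|X\|}\sigma(s/r-1)\,ds.$$

Here $C_1$ is a large universal constant. If $\phi_{ij}^0$ denotes the map $\phi_{ij}$ of the base instance, then

$$f(X)=f_0(V\pi_r(X))+\xi(X),$$

$$\phi_{ij}(X)=\nabla\pi_r(X)^TV^T\phi_{ij}^0(V\pi_r(X))+\nabla\xi(X).$$

The initial gap does not increase. The derivative bounds grow by universal factors. The Lipschitz constants grow by universal factors, plus terms of order $1/r$ or $\Lambda/r$. For large $r$, all constants are therefore as required, whatever the value of $d_0$.

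*The gradient stays large.* If $\|X\|\ge2r$, then $\|\nabla f(X)\|\ge(C_1-C)\Lambda\ge\gamma$. If $\|X\|<2r$, put $z=VX$. Then $\nabla f(X)=V^T\nabla f_0(z)+aX$ with $0\le a\le C_1\Lambda/r$, so

$$\|\nabla f(X)\|^2\ge\|\nabla f_0(z)\|^2+2a\langle\nabla f_0(z),z\rangle.$$

By (13), for large $r$ we obtain

$$\|\nabla f_0(V\pi_r(X))\|\ge\gamma\quad\Longrightarrow\quad\|\nabla f(X)\|\ge\gamma/2.\tag{14}$$

*Closed directions stay hidden.* Fix the algorithm's internal randomness. Consider its first $q$ queries, and treat its output as one more query if it has stopped by then. The *base point* of a query is $V\pi_r(X)$ or $(V\pi_r(X),U\pi_{r'}(W))$. After each query, reveal its base point and the vectors of all labels it opens. These data determine the oracle's answer.

Let $E_\ell$ be the span of the $\ell$-blocks of the truncated queries so far. Given the revealed data, the closed vectors are independent, and each is uniform among the unit vectors with its known projection on $E_\ell$. This follows by induction, because each new datum is either a linear measurement of one vector or one whole vector, selected on the basis of earlier data.

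A query adds at most one orthonormal direction to $E_\ell$. If $\ell$ is closed before that query, symmetry bounds the conditional mean square of $v_\ell$ in this direction by $1/(d_0-q)$. So the squared projection accumulated over such queries has mean at most $(q+1)/(d_0-q)$. The corresponding base coordinate is at most $3r'$ times the norm of the projection. For large $d_0$, Markov's inequality and a union bound over labels show that all these base points are cautious with probability at least $3/4$.

*Conclusion.* Suppose the expected number of queries is below $q/4$ on every instance. Then the algorithm stops within $q$ queries with probability at least $3/4$. By hardness and (14), its output has $\|\nabla f\|\ge\gamma/2$ with probability at least $1/2$. By (12), $\mathbb E\,\mathcal R\ge\gamma^2/16>\epsilon$ on average over the vectors $v_\ell$. The same holds for some fixed choice of them, which is a contradiction. ∎

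#### A.2.3 Building blocks

Define

$$\mathsf a(s)=\int_0^s\sigma(|v|-1)\,\sigma(4-v)\,dv,\qquad\mathsf b(s)=\int_{-\infty}^s\big(1-\sigma(|v|-1)\big)\,dv.$$

Both functions are nondecreasing and have bounded first and second derivatives. Moreover:

- $\mathsf a(0)=0$, $\mathsf a\le4$ and $0\le\mathsf b\le4$.
- $\mathsf a'=0$ and $\mathsf b'=1$ on $[-1,1]$.
- $\mathsf a'+\mathsf b'=1$ on $(-\infty,3]$, and $\mathsf a'=\mathsf b'=0$ on $[4,\infty)$.

For $s\in\mathbb R^N$, define the gate

$$\Theta(s)=\sigma\Big(\frac4N\sum_{e=1}^N\sigma(\sqrt Ns_e-1)-2\Big).$$

It is nondecreasing in each coordinate, and its gradient and Hessian have norm at most $C$. It equals $0$ if at least half of the coordinates are at most $1/\sqrt N$. It equals $1$ if at least three quarters of them are at least $2/\sqrt N$. Finally, $\partial_e\Theta=0$ unless $1<\sqrt Ns_e<2$.

The next two lemmas use *additive instances*. These have one output label and

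$$\Phi_i(z,w)=p_i(z)+\Lambda w,\qquad H_j(z)=\hat p_j(z)/\Lambda.$$

Here $\phi_{ij}^0=\nabla p_i+\nabla\hat p_j$. The regularity requirements hold if all these gradients are bounded by $C\Lambda$, and the Hessians of $p_i$ and $\hat p_j$ are bounded by $CL_1$ and $CL_2$, respectively. A query opens exactly those input labels in the support of the queried $\nabla p_i$ or $\nabla\hat p_j$.

#### A.2.4 The single-level terms

**Lemma 5.** *For $N\in\{n_1,n_2\}$, there is an admissible $N/2$-hard instance.*

**Proof.** Let $\mathcal I=[N]$ and $\tau=\gamma/(\sqrt NL_f)$. At the level with $N$ components, give component $e$ the function $-2\gamma\sqrt Nz_e$. Start with zero functions at the other level.

One of $L_1,L_2$ is at least $L_f/2$. To every component at that level, add

$$\frac{2\gamma}{\sqrt N}\sum_e\int_0^{z_e}\big(1-\sigma(2-v/\tau)\big)\,dv.$$

This function has gradient norm at most $2\gamma$ and Hessian norm at most $CL_f$. The objective is

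$$f_0(z)=-\frac{2\gamma}{\sqrt N}\sum_e\int_0^{z_e}\sigma(2-v/\tau)\,dv.$$

Its initial gap is at most $4\gamma^2/L_f$, so (11) gives admissibility.

A cautious query opens at most one new input label. At a cautious point, every closed coordinate has partial derivative $-2\gamma/\sqrt N$. With at least $N/2$ closed coordinates, the gradient norm exceeds $\gamma$. ∎

**Lemma 6.** *Let $(N,L')$ be $(n_1,L_1)$ or $(n_2,L_2)$. If $K=\lfloor L'D/(\sqrt N\gamma^2)\rfloor\ge1$, there is an admissible $KN/2$-hard instance.*

**Proof.** Let $\mathcal I=[K]\times[N]$, with blocks $z_k\in\mathbb R^N$. Put $\theta_0=1$ and

$$\theta_k=\Theta(z_k),\qquad S_k=\sum_{l=k}^K\theta_l,\qquad\omega_k=\sigma(1-S_k).$$

Define

$$\bar\varphi=-N^{-3/2}\sum_{k,e}\big[\mathsf a(\sqrt Nz_{ke})+\theta_{k-1}\mathsf b(\sqrt Nz_{ke})\big],$$

$$\varphi_j=\bar\varphi+\sum_k\omega_k\nu_{kj},\qquad\nu_{kj}=\theta_{k-1}\Big[\frac1N\sum_e\mathsf b(z_{ke})-\mathsf b(z_{kj})\Big].$$

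The average of the $\varphi_j$ is $\bar\varphi$.

*Regularity.* The function $\sqrt N\bar\varphi$ is a sum of $K$ terms. Each depends on at most two adjacent blocks and has gradient and Hessian bounded by $C$. Hence

$$\|\nabla\bar\varphi\|\le C\sqrt{K/N},\qquad\|\nabla^2\bar\varphi\|\le C,\qquad\bar\varphi(0)-\inf\bar\varphi\le8K/\sqrt N.$$

Since $\theta_k$ is nonnegative with bounded Hessian, $\|\nabla\theta_k\|^2\le C\theta_k$. The $\theta_k$ depend on disjoint blocks, so $\|\nabla S_k\|^2\le CS_k$ and $\|\nabla^2S_k\|\le C$. It follows that $\omega_k$ and its first two derivatives are bounded by $C$, and that they vanish when $S_k\ge1$. We also have

$$|\nu_{kj}|\le C\theta_{k-1},\qquad\|\nabla\nu_{kj}\|\le C\sqrt{\theta_{k-1}},\qquad\|\nabla^2\nu_{kj}\|\le C.$$

The indices with $S_k<1$ form a final segment of $[K]$, so $\sum_{k:S_k<1}\theta_{k-1}\le2$. For a unit vector $v$, let $v^{(k)}$ be its restriction to blocks $k-1$ and $k$. The first and second derivatives of $\sum_k\omega_k\nu_{kj}$ along $v$ are bounded by

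$$C\sum_{k:S_k<1}\Big(\theta_{k-1}+\sqrt{\theta_{k-1}}\,\|v^{(k)}\|+\|v^{(k)}\|^2\Big)\le C.$$

Thus $\|\nabla\varphi_j\|\le C(1+\sqrt{K/N})$ and $\|\nabla^2\varphi_j\|\le C$.

*Progress.* Take $\tau=1/\sqrt N$. Call a block *passed* when more than half of its labels are open. At a cautious point, $\theta_k=0$ for every unpassed block. For a closed label $(k,e)$,

$$\partial_{ke}\varphi_j=\theta_{k-1}\Big[-\frac1N+\omega_k\Big(\frac1N-\mathbf 1_{e=j}\Big)\Big].$$

By induction, no label is open beyond the first unpassed block. In that block $\omega_k=1$, so a query opens at most one of its labels. Hence block $K$ is unpassed after at most $KN/2$ queries.

*The gradient.* At a cautious point we then have $\theta_K=0$. Let $k$ be the first index with $\theta_k<1$. Then $\theta_{k-1}=1$, and more than $N/4$ coordinates satisfy $\sqrt Nz_{ke}<2$. By monotonicity of $\Theta$, each of them has $\partial_{ke}\bar\varphi\le-1/N$. Therefore $\|\nabla\bar\varphi\|\ge1/(2\sqrt N)$.

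*Scaling.* Let $s=2\sqrt N\gamma/L'$. Use the functions $L's^2\varphi_j(z/s)$ at the chosen level and zero functions at the other, and multiply $\tau$ by $s$. The gradient lower bound becomes $\gamma$. The Hessians are bounded by $CL'$, and the gap by $32D$. The gradients are bounded by $C\gamma(\sqrt N+\sqrt K)$, which is at most $C\Lambda$ by (11). ∎

#### A.2.5 The cost of the inner value

**Lemma 7.** *Let $N=n_2$, $h=\gamma/L_{\rm out}$ and*

$$s=\max\Big\{\frac\gamma{L_1},\ \sqrt Nh,\ \Big(\frac{\sqrt Nh}\mu\Big)^{1/2}\Big\}.$$

*If $K=\lfloor D/(\gamma s)\rfloor\ge2$, there is an admissible $(K-1)N/2$-hard instance.*

**Proof.** Let $\mathcal I=[K]$ and $\mathcal O=[K]\times[N]$. Define

$$H_j(z)_{ke}=2\sqrt Nh\,\sigma(z_k/s-1)\,\mathbf 1_{e=j}.$$

The columns of $\nabla H_j$ have disjoint supports. So $\|\nabla H_j\|\le C\sqrt Nh/s\le C$, and $\nabla H_j$ is Lipschitz with constant $C\sqrt Nh/s^2\le C\mu$.

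Put $\eta_0=\theta_0=1$. For $k\ge1$, put $\eta_k=\sigma(z_k/s-2)$ and $\theta_k=\Theta(w_k/h)$. Let all outer functions equal

$$\Phi(z,w)=-\gamma s\sum_{k=1}^K\big[\mathsf a(z_k/s)+\eta_{k-1}\mathsf b(z_k/s)\big]+\gamma h\sum_{k=1}^K\eta_{k-1}(1-\theta_{k-1})\,\mathsf b(z_k/h).\tag{15}$$

*Regularity of $\Phi$.* Each variable occurs in a bounded number of terms, and $h\le s$. Also $K\gamma^2\le L_1D\le\Lambda^2$. Hence

$$\|\nabla\Phi\|\le C\gamma\sqrt K\le C\Lambda,\qquad\|\nabla^2\Phi\|\le C\gamma/h=CL_{\rm out}.$$

*Regularity of the composition.* We claim that the second sum in (15) vanishes, together with its full gradient, at $w=H(z)$. The term $k=1$ is identically zero. For $k\ge2$ there are two cases.

- If $z_{k-1}\le2s$, then $\eta_{k-1}$ and its gradient vanish.
- Otherwise every coordinate of $w_{k-1}/h$ equals $2/\sqrt N$, so $1-\theta_{k-1}$ and its gradient vanish.

Therefore

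$$f_0(z)=-\gamma s\sum_k\big[\mathsf a(z_k/s)+\eta_{k-1}\mathsf b(z_k/s)\big],\qquad\phi_{ij}^0=\nabla f_0.$$

This gradient is Lipschitz with constant $C\gamma/s\le CL_f$. The gap is at most $8K\gamma s\le8D$. So the instance is admissible.

*Progress.* Take $\tau=h/\sqrt N$. A cautious inner query to component $j$ opens no new input label. It opens only output labels $(k,j)$ for which $k$ is already open.

A cautious outer query opens no new output label, because $\partial_e\Theta=0$ at closed coordinates. For a closed input label $k$,

$$\partial_{z_k}\Phi=-\gamma\eta_{k-1}+\gamma\eta_{k-1}(1-\theta_{k-1})=-\gamma\eta_{k-1}\theta_{k-1}.$$

Thus label $k+1$ can open only after more than $N/2$ labels $(k,e)$ are open. This takes more than $N/2$ inner queries between the openings of $k$ and $k+1$. So label $K$ is still closed after at most $(K-1)N/2$ queries.

*The gradient.* A cautious point then has $z_K\le\tau\le3s$. Let $k$ be the first index with $z_k\le3s$. Then $\eta_{k-1}=1$. Since $\eta_k$ is nondecreasing and $\mathsf b\ge0$,

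$$\partial_kf_0(z)\le-\gamma\big(\mathsf a'(z_k/s)+\mathsf b'(z_k/s)\big)=-\gamma.\qquad∎$$

**Proof of Theorem 2.** Let $Q$ be the algorithm's worst-case expected number of queries. Lemmas 4–6 give

$$16Q\ge n,\qquad 8Q+n_1\ge\frac{\sqrt{n_1}L_1D}{\gamma^2},\qquad 8Q+n_2\ge\frac{\sqrt{n_2}L_2D}{\gamma^2}.$$

Lemmas 4 and 7 give

$$8Q+2n_2\ge\frac{n_2D}{\gamma s}=\frac D{\gamma^2}\min\big\{n_2L_1,\ \sqrt{n_2}L_{\rm out},\ n_2^{3/4}\sqrt{M\gamma}\big\}.$$

When $K$ is too small for Lemma 6 or Lemma 7 to apply, the corresponding inequality holds trivially.

If $L_{\rm out}\ge L_f/2$, the last minimum is at least $L_3/2$. Otherwise $L_2\ge L_f/2>L_{\rm out}$, so $L_3\le\sqrt{n_2}L_2$. In both cases, the four inequalities and $\gamma^2=25\epsilon$ show that $Q$ is at least a universal multiple of $n+L_\star D/\epsilon$. Decreasing $c_0$ if necessary completes the proof. ∎
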